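# DISTRIBUTION-FREE CONFIDENCE BANDS FOR CONDITIONAL QUANTILE FUNCTIONS WITH SHARP WIDTH UNDER REGULAR AND IRREGULAR ERRORS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Consider a quantile regression whose error is independent of a $d$-dimensional covariate and whose quantile function lies in a known Hölder ball with exponent $\beta>d/2$. We construct a uniform confidence band that has at least nominal coverage in finite samples for every error distribution. We then bound its width when the covariate density is continuous and positive, the error density is continuous and positive at the quantile, and shifts of the error density satisfy regularity conditions. These conditions hold for all log-concave densities, all densities with finite Fisher information, and some densities with interior jumps or poles. The width is asymptotically at most the sum of two terms. The first solves an extremal problem for Chernoff information. Up to an arbitrarily small fraction of the sample, it is the minimax width when the error density is known. The second is the length of the efficient interval for the quantile of a random sample. Each term is also a lower bound, so the width is sharp, including its constant, when either term dominates. The Hölder radius can be estimated if coverage is required only asymptotically for each fixed curve. No fast algorithm is provided.

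Key words: Quantile regression; confidence band; Chernoff information; irregular errors

## 1. INTRODUCTION

This paper asks how narrow a uniform confidence band for $g$ can be in the model

$$Y=g(X)+\varepsilon;\qquad P(\varepsilon\le0)=\tau, \tag{1.1}$$

where $X\in[0,1]^d$, $0<\tau<1$, and $\varepsilon$ is independent of $X$ with an unknown distribution. Horowitz and Krishnamurthy (2017), called HK below, study (1.1) for $d=1$. They calibrate a local linear quantile estimator with the bootstrap device of Hall and Horowitz (2013). Their Theorem 3.4 gives pointwise coverage outside an exceptional set. Their Theorem 3.5 gives a uniform band with asymptotic coverage at least $1-\alpha$ for each fixed $g$ with three continuous derivatives. That band has width of order at least $n^{-2/5}(\log n)^{1/2}$. It uses the error density $f$ only through

$$\sigma_\tau=[\tau(1-\tau)]^{1/2}/f(0).$$

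Independence makes the entire error distribution informative about $g$, and the band developed here exploits this. It has three properties.

1. Over a known Hölder ball, it covers $g$ everywhere with probability at least $1-\alpha$ in finite samples, whatever the error distribution.
2. Under the assumptions of Section 3, its width is asymptotically at most the sharp minimax width for *known* $f$, up to an arbitrarily small fraction of the sample, plus $2z_{1-\alpha/2}\sigma_\tau n^{-1/2}$. Neither term can be reduced. The same band does this for smooth densities and for densities with jumps or other singularities.
3. With an estimated Hölder radius, it is asymptotically valid on an interior interval under the assumptions of HK, and its width is $O_p[(\log n/n)^{3/7}]$.

For example, let $d=1$, let $g$ have a bounded second derivative, and let the errors be uniform or exponential. The band for the whole curve is then asymptotically as narrow as the usual interval for a single quantile.

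Other bands for conditional quantiles include those of Qu and Yoon (2015) and Cattaneo, Feng, and Shigida (2025). Refined treatments of bias for conditional means are given by Calonico, Cattaneo, and Farrell (2018); Armstrong and Kolesár (2020); and Cavaliere, Gonçalves, Nielsen, and Zanelli (2026). These methods allow heteroskedasticity, which ours does not, but they do not adapt to the shape of $f$. Finite-sample bands that invert multiscale tests are due to Dümbgen and Spokoiny (2001) and Davies, Kovac, and Meise (2009), and, for isotonic quantile curves, to Dümbgen and Lüthi (2022). We borrow the inversion and the scale-dependent penalty from this work.

Korostelev (1993) and Donoho (1994) found the sharp sup-norm constant for Gaussian errors. Linton and Xiao (2007) and Zhao and Xiao (2014) adapt to an unknown regular density in pointwise estimation. Rohde (2008) relates sup-norm testing to Fisher information. For irregular errors, rates of estimation are obtained by Jirak, Meister, and Reiß (2014) and Baraud, Birgé, and Sart (2017), and in the location problem by Compton and Valiant (2025) and Wang and Gao (2026). These irregular results leave constant or logarithmic factors undetermined. The main contribution here is the sharp width for irregular as well as regular errors, together with its attainment without knowledge of $f$. Learning a score on a small subsample goes back to Bickel (1982). Our criterion for doing so is a variational formula of the type used by Nguyen, Wainwright, and Jordan (2010).

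Section 2 describes the band, Section 3 states the theorems, and Section 4 works out examples. Section 5 concludes. Section 6 contains the proofs.

## 2. INFORMAL DESCRIPTION OF THE METHOD

Fix $\beta>d/2$ and put $k_\beta=\lceil\beta\rceil-1$. Define

$$|g|_\beta=\max_{|j|=k_\beta}\ \sup_{x\ne x'}\frac{|\partial^jg(x)-\partial^jg(x')|}{\|x-x'\|^{\beta-k_\beta}},$$

and let $\Sigma(L)$ be the set of functions on $[0,1]^d$ with $|g|_\beta\le L$. Write $f_X$ for the density of $X$ and $f_t(y)=f(y-t)$. For $0<\lambda<1$, put

$$\Gamma_\lambda(t)=1-\int f^{1-\lambda}f_t^{\lambda},\qquad H^2(t)=\int\big(\sqrt f-\sqrt{f_t}\big)^2=2\Gamma_{1/2}(t).$$

Suppose that $f$ is known and that two curves differ by a small function $D$ on a cube of side about $h$ near $x$. The best test between them errs with probability roughly $\exp[-nf_X(x)\sup_\lambda\int\Gamma_\lambda(D)]$ (Chernoff 1952). There are about $h^{-d}$ disjoint cubes. A uniform band should therefore be unable to separate the curves unless the exponent exceeds $\log h^{-d}$. This suggests the quantity

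$$w(\nu)=\sup\Big\{D(0):\ D\text{ has compact support in }\mathbb R^d,\ |D|_\beta\le2L,\ \nu\sup_{0<\lambda<1}\int\Gamma_\lambda[D(z)]\,dz\le1\Big\}. \tag{2.1}$$

Let $\delta_n$ be the smallest positive solution of $n(\delta/L)^{d/\beta}H^2(\delta)=\log n$, and define

$$h_n=(\delta_n/L)^{1/\beta},\qquad \nu_n(x)=\frac{nf_X(x)}{\log h_n^{-d}}.$$

The target width is $w[\nu_n(x)]$, which is of order $\delta_n$. None of these quantities is used to construct the band.

The band is the envelope of the curves that survive a family of local tests. Three devices replace knowledge of $f$. First, a pilot sample supplies a short list of approximate log-likelihood ratios. Second, the tests are calibrated on every union of small cubes, and the most favorable calibration is kept. A false curve contaminates its own residuals, but it is nearly parallel to $g$ on some large union of cubes, and there the calibration is accurate. Third, the scores come in complementary pairs, so two curves that are far apart cannot both survive.

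### 2.1 The Procedure

Let $n\ge10$, $\Lambda=\lceil\log n\rceil$, and $\theta=1/(2\Lambda^{1/6})$.

**Step 1:** *Split the sample.* The first $\lceil\theta n\rceil$ observations form the pilot sample. The covariates of the next $\Lambda$ observations are called anchors. The remaining $N$ observations form the main sample.

**Step 2:** *Learn scores.* Let $\mathcal D=\{k2^{-j}:|k|\le\Lambda,\ 0\le j\le\Lambda^2\}$, with $j$ and $k$ integers. Take each nonzero $t\in\mathcal D$, each fraction $\lambda\in(0,1)$ with denominator at most $\Lambda$, and each integer $1\le M\le\Lambda$. Choose $(\hat g,\hat\ell)$ to minimize the pilot sum

$$\sum_i\Big\{(1-\lambda)e^{\lambda\ell[Y_i-g'(X_i)]}+\lambda e^{(\lambda-1)\ell[Y_i-g'(X_i)+t]}\Big\}. \tag{2.2}$$

Here $g'$ ranges over a smallest sup-norm $\theta|t|$-net of $\{g:|g|_\beta\le1/\theta,\ \|g\|_\infty\le n\}$. The function $\ell$ ranges over step functions with at most $K_t=\lceil|t|^{-d/\beta}/\Lambda\rceil$ steps, rational breakpoints, and values in $[-M,M]\cap n^{-1}\mathbb Z$. Ties are broken by a fixed enumeration.

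Let $k_r(y)=(1-|y|/r)_+/r$. For each minimizer, anchor $x^*$, $r,s\in\mathcal D$ with $r>0$, and $\gamma\in\{\lambda,\lambda-1\}$, form the score

$$\psi(y)=\gamma\,(\hat\ell*k_r)[y-\hat g(x^*)+s].$$

Its value at observation $i$ under a trial curve $\tilde g$ is

$$\psi_i(\tilde g)=\psi[Y_i-\tilde g(X_i)+\tilde g(x^*)].$$

Let $\Psi$ be the list of these scores together with the zero score. Its length is $\Lambda^{O(1)}$. Put $\omega=\log(6\Lambda^3|\Psi|/\alpha)$, which is $O(\log\log n)$.

**Step 3:** *Apply a coarse test.* From now on only the main sample is used. For $1\le m\le2\Lambda$, partition $[0,1]^d$ into dyadic cubes of side $2^{-m}$, called blocks of level $m$. Let $N_A$ be the number of $X_i$ in a set $A$. Let $F_B$ be the empirical distribution function of the residuals $Y_i-\tilde g(X_i)$ with $X_i\in B$. For all blocks $B,B'$ of a common level $m$ that contain data, require

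$$\sup_y|F_B(y)-F_{B'}(y)|\le\big(N_B^{-1/2}+N_{B'}^{-1/2}\big)(md\log2+\omega)^{1/2}. \tag{2.3}$$

**Step 4:** *Calibrate the scores.* For $\psi\in\Psi$, put $Z_i=e^{\psi_i(\tilde g)}-1$ and $\theta_\psi=\theta e^{-\|\psi\|_\infty}$. Define

$$\bar\mu_m(\psi,\tilde g)=\min_A\frac1{N_A}\Big[\sum_{X_i\in A}(Z_i+\theta_\psi Z_i^2)+\frac{2^{md}+\omega}{\theta_\psi}\Big], \tag{2.4}$$

where $A$ ranges over the unions of level-$m$ blocks with $N_A>0$.

**Step 5:** *Apply the local tests.* A window is a cube made of $b^d$ blocks of one level $m$, with $b\le\Lambda$. For every window $W$ and every assignment of scores $\psi_B\in\Psi$ to its blocks, require

$$\sum_{B\subset W}\sum_{X_i\in B}\psi_{B,i}(\tilde g)\le\sum_{B\subset W}N_B\,\bar\mu_m(\psi_B,\tilde g)+md\log2+b^d\omega. \tag{2.5}$$

A curve *passes* if it satisfies (2.3) and (2.5). It is *accepted* if it passes and belongs to $\Sigma(L)$.

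**Step 6:** *Form the band.* Let $V$ be binomial with parameters $(N,\tau)$, and put $\alpha'=\alpha(1-1/\Lambda)$. Let $k_1$ be the largest integer with $P(V<k_1)\le\alpha'/2$, and let $k_2$ be the smallest with $P(V\ge k_2)\le\alpha'/2$. Let $R_{(k)}(\tilde g)$ be the $k$th smallest residual, with $R_{(0)}=-\infty$ and $R_{(N+1)}=\infty$. The band is

$$\mathcal B_n(x)=\Big[\inf_{\tilde g}\{\tilde g(x)+R_{(k_1)}(\tilde g)\},\ \sup_{\tilde g}\{\tilde g(x)+R_{(k_2)}(\tilde g)\}\Big],$$

where $\tilde g$ ranges over the accepted curves. Its width is denoted by $|\mathcal B_n(x)|$, and an empty band has width zero. The endpoints are extrema over Borel subsets of a Polish space, so they are universally measurable.

## 3. THEORETICAL RESULTS

Fix $\alpha\in(0,1)$ and a compact set $\mathcal S\subset(0,1)^d$. The following assumptions are used.

**Assumption 1:** The data are a random sample from (1.1), $\varepsilon$ is independent of $X$, and $g\in\Sigma(L)$, where $L>0$ and $\beta>d/2$.

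**Assumption 2:** $X$ has a density $f_X$ that is continuous and positive on $[0,1]^d$.

**Assumption 3:** $\varepsilon$ has a density $f$ that is continuous and positive at $0$.

**Assumption 4:**

(i) There are $a\in(0,2]$, $t_0>0$, and $C<\infty$ such that $H^2(s)\le C(s/t)^aH^2(t)$ for $0<s\le t\le t_0$.

(ii) Let $\pi_t=f_t/(f+f_t)$, with $0/0=1/2$. For some $\kappa\in(0,d/\beta)$, there are step functions $\chi_t$ with at most $|t|^{-\kappa}$ steps such that $\int(\pi_t-\chi_t)^2(f+f_t)=o[H^2(t)]$ as $t\to0$.

(iii) Either $\beta>d$, or $H^2(t)=O(|t|)$ as $t\to0$.

Only Assumption 1 is needed for coverage. Assumption 4(i) says that much smaller shifts are much harder to detect. Assumption 4(ii) says that the likelihood ratio of a shift is simple enough to be learned. Assumption 4(iii) is used only to control the vertical position of the band. Section 4 verifies Assumption 4 for large classes of densities.

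### 3.1 Coverage Probability

**Theorem 3.1:** Let Assumption 1 hold. For every $n\ge10$ and every distribution of $X$ and of $\varepsilon$,

$$P\{g(x)\in\mathcal B_n(x)\ \ \forall x\in[0,1]^d\}\ge1-\alpha.\quad\blacksquare$$

### 3.2 Width of the Band

Let $z_{1-\alpha/2}$ be the standard normal quantile, and define

$$r_n=(\log n/n)^{\beta/(2\beta+d)},\qquad s_n=2z_{1-\alpha/2}\,\sigma_\tau n^{-1/2}.$$

**Theorem 3.2:** (i) Under Assumptions 1–3, $\sup_x|\mathcal B_n(x)|=O_p(r_n)$ uniformly over $g\in\Sigma(L)$.

(ii) Under Assumptions 1–4, for every $\zeta\in(0,1)$,

$$P\Big\{|\mathcal B_n(x)|\le(1+\zeta)\big(w[(1-\zeta)\nu_n(x)]+s_n\big)\ \ \forall x\in\mathcal S\Big\}\to1$$

uniformly over $g\in\Sigma(L)$ with $\|g\|_\infty\le n$. $\blacksquare$

The next theorem shows that neither term can be reduced.

**Theorem 3.3:** Let Assumptions 1–3 and 4(i) hold. Let $\zeta\in(0,1)$, and let $\mathcal B_n'$ be any sequence of bands.

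(i) Let $\mathcal S$ be a cube with nonempty interior. Suppose that $\mathcal B_n'$, which may depend on $f$ and $f_X$, has asymptotic simultaneous coverage at least $1-\alpha$ on $\mathcal S$, uniformly over $g\in\Sigma(L)$ with $\|g\|_\infty\le1$. Then, with the supremum taken over these $g$,

$$\liminf_{n\to\infty}\ \sup_gP\big\{|\mathcal B_n'(x)|\ge(1-\zeta)\,w[(1+\zeta)\nu_n(x)]\text{ for some }x\in\mathcal S\big\}\ge1-\alpha.$$

(ii) Suppose that $\mathcal B_n'(x)$ has asymptotic coverage at least $1-\alpha$ at a point $x$, uniformly over $g\in\Sigma(L)$ and all error distributions. Then, for each $g\in\Sigma(L)$,

$$\limsup_{n\to\infty}P\{|\mathcal B_n'(x)|\le(1-\zeta)s_n\}<1.\quad\blacksquare$$

The factors $1\pm\zeta$ inside $w$ correspond to changing the sample size by an arbitrarily small fraction. Thus, if $s_n=o(\delta_n)$, ignorance of $f$ has no first-order cost. If $\delta_n=o(s_n)$, ignorance of the shape of $g$ has no first-order cost. If the two terms have the same order, the bounds match only within a factor of 2.

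### 3.3 An Unknown Hölder Radius

Honest bands need a bound on smoothness (Genovese and Wasserman 2008). For the fixed-curve asymptotics of HK, the bound can be estimated. Following the regularization idea of Davies, Kovac, and Meise (2009), put

$$\hat L=\inf\{|\tilde g|_\beta:\ \tilde g\text{ passes}\}.$$

**Corollary 3.4:** Let Assumptions 1–3 hold for a fixed $g$, with $L_0=|g|_\beta$ unknown. Fix $\zeta_0>0$ and construct the band with $L=(1+\zeta_0)\hat L$. Its asymptotic coverage is at least $1-\alpha$. With probability approaching 1, it is contained in the band constructed with $L=(1+\zeta_0)L_0$, or with any fixed $L>0$ if $L_0=0$. The width bounds of Theorem 3.2 apply to the latter band. $\blacksquare$

Under the assumptions of HK, let $\mathcal S$ be an interval. Apply the corollary with $\beta=3$ to the observations in a slightly larger interval inside the support of $X$. This gives the coverage conclusion of their Theorem 3.5 with width $O_p[(\log n/n)^{3/7}]$.

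## 4. EXAMPLES

**Proposition 4.1:** (i) Assumption 4 holds if $f$ is absolutely continuous and $I=\int f'^2/f<\infty$. In this case $\Gamma_\lambda(t)\sim\lambda(1-\lambda)It^2/2$.

(ii) Assumption 4(ii) holds if $\pi_t$ is piecewise monotone with a bounded number of pieces.

(iii) Assumption 4 holds if $f$ is log-concave.

(iv) If $\beta<d$ and $\varepsilon$ has moments of all orders, then Assumption 4(i) implies 4(ii). $\blacksquare$

**Corollary 4.2:** Let Assumptions 1–4 hold. Suppose that $\Gamma_\lambda(t)/|t|^a\to c_\lambda^\pm\in(0,\infty)$ as $t\to0^\pm$, for each $\lambda$. Let $A$ be the supremum of $D(0)$ over compactly supported $D$ such that

$$|D|_\beta\le1,\qquad\sup_\lambda\int\big(c_\lambda^+D_+^a+c_\lambda^-D_-^a\big)\le1.$$

If $(2-a)\beta\le d$, then Theorems 3.2(ii) and 3.3(i) hold with the bounds $(1+\zeta)w_n(x)$ and $(1-\zeta)w_n(x)$, respectively, where

$$w_n(x)=A\,(2L)^{d/(a\beta+d)}\left[\frac{d\log n}{(a\beta+d)\,nf_X(x)}\right]^{\beta/(a\beta+d)}. \tag{4.1}$$

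If $(2-a)\beta>d$, then $|\mathcal B_n(x)|/s_n\to^p1$ uniformly in $x$. $\blacksquare$

*Finite Fisher information.* Here $a=2$, and (4.1) becomes

$$w_n(x)=2A_2L^{d/(2\beta+d)}\left[\frac{2d\log n}{(2\beta+d)\,nf_X(x)\,I}\right]^{\beta/(2\beta+d)},$$

where $A_2$ is the supremum of $D(0)$ over compactly supported $D$ with $|D|_\beta\le1$ and $\int D^2\le1$. This is twice the Korostelev–Donoho radius for noise variance $1/I$. The check function has effective noise variance $\sigma_\tau^2\ge1/I$. For normal errors, $\sigma_\tau^2I$ equals 1.57, 1.86, and 4.47 at $\tau=0.5$, $0.25$, and $0.05$.

*Gamma errors.* Let the shape parameter be $a\in(0,2)$, so that the density behaves like $by^{a-1}$ at distance $y$ from its endpoint. Then $c_\lambda^-=c_{1-\lambda}^+$ and

$$c_\lambda^+=b\Big\{\frac{1-\lambda}a+\int_1^\infty\big[(1-\lambda)y^{a-1}+\lambda(y-1)^{a-1}-y^{(1-\lambda)(a-1)}(y-1)^{\lambda(a-1)}\big]dy\Big\}. \tag{4.2}$$

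The function $\pi_t$ has a bounded number of monotone pieces, so Assumption 4 holds if $a\ge1$ or $\beta>d$. For $d=1$ and $\beta=2$, the sharp width is (4.1), of order $(\log n/n)^{2/(2a+1)}$, when $3/2\le a<2$. It is $s_n$ when $a<3/2$.

*Step densities.* If $f$ has finitely many steps, then $\Gamma_\lambda$ is linear on each side of $0$ for small $t$, and Assumption 4 holds with $a=1$. For errors uniform on an interval of length $u$, we have $\Gamma_\lambda(t)=|t|/u$. The sharp width is then $[Lu\log n/(nf_X(x))]^{1/2}$ when $d=\beta=1$, and $s_n$ when $\beta>d$.

## 5. CONCLUSIONS

In the independent-error model of HK, one band can combine finite-sample validity for every error distribution with sharp width over a large class of regular and irregular densities. The sharp width is determined by Chernoff information until it reaches the parametric limit set by the quantile itself. The results require independence and a given exponent $\beta>d/2$. The band involves nonconvex optimization over very large sets, and its tuning constants were chosen for the proofs. We report no simulations and make no claim about its width at practical sample sizes.

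## 6. MATHEMATICAL APPENDIX: PROOFS OF THEOREMS

Constants $c,C>0$ may change from line to line and never depend on $n$ or $g$. "W.p.a.1" means with probability approaching 1, uniformly over the functions $g$ under consideration. For a trial curve, write $e=\tilde g-g$ and $\operatorname{osc}e=\sup e-\inf e$. Define

$$h(\rho)=\min\{1,(\rho/L)^{1/\beta}\},\qquad T(\rho)=nh(\rho)^dH^2(\rho).$$

By Bernstein's inequality, $N_B=[1+o(1)]nP(X\in B)$ w.p.a.1 for all blocks in any range of levels on which $n2^{-md}/\log n\to\infty$ uniformly. This is used without further comment.

### 6.1 Analytic Preliminaries

The function $H$ is even, continuous, subadditive, and bounded away from zero outside any neighborhood of $0$. Hence $H(\rho)\ge c\rho$ for small $\rho$. Under Assumption 4(i), $H(s)\asymp H(\rho)$ when $|s|\asymp\rho$ is small. Taking $t_0\le L$, it follows that

$$cn^{-\beta/d}\le\delta_n\le Cr_n,\qquad\log h_n^{-d}\asymp\log n,\qquad T(\rho)\ge c(\rho/\delta_n)^{d/\beta}\log n\quad(\delta_n\le\rho\le t_0). \tag{6.1}$$

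The map $\lambda\mapsto\Gamma_\lambda(t)$ is concave and nonnegative, so $\Gamma_\lambda\le H^2$. Any concave nonnegative function $G$ on $(0,1)$ satisfies

$$\max_{0<k<l}G(k/l)\ge(1-2/l)\sup G. \tag{6.2}$$

For a bounded function $\varphi$, put $\|\varphi\|_s^2=E\varphi(\varepsilon+s)^2$. The triangle and Cauchy–Schwarz inequalities give

$$\begin{aligned}\|\varphi\|_{s'}&\le\|\varphi\|_s+\|\varphi\|_\infty H(s'-s),\\ |E\varphi(\varepsilon+s')-E\varphi(\varepsilon+s)|&\le(\|\varphi\|_s+\|\varphi\|_{s'})H(s'-s).\end{aligned} \tag{6.3}$$

**Lemma 6.1:** Let $e$ be defined on $\mathbb R^d$ or on a cube of side at least $h(\rho)$. Suppose that $|e|_\beta\le2L$ and $\operatorname{osc}e\le\rho$. Then $|\partial^je|\le C\rho h(\rho)^{-|j|}$ for $1\le|j|\le k_\beta$, and

$$|e(x)-e(x')|\le C\rho\,[\|x-x'\|/h(\rho)]^{\min(\beta,1)}.$$

*Proof:* For $\beta\le1$ this is immediate. Otherwise, on any cube of side $h(\rho)$, the function $e$ is within $C\rho$ of its Taylor polynomial at a point of the cube. That polynomial therefore has oscillation at most $C\rho$. Equivalence of norms on polynomials bounds its derivatives, and these equal the derivatives of $e$ at the expansion point. Q.E.D.

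**Lemma 6.2:** Let Assumption 4(i) hold and let $n$ be large.

(i) If $\nu\asymp n/\log n$, then every $D$ admitted in (2.1) has $\|D\|_\infty\le C\delta_n$, and $w(\nu)\asymp\delta_n$.

(ii) Given $C_0$ and $\zeta>0$, there is $R<\infty$ with the following property. Let $D$ be defined on $U=[-Rh_n,Rh_n]^d$, with $|D|_\beta\le2L$, $|D|\le C_0\delta_n$, and $\int_UH^2(D)\le C_0\log n/n$. Then there is $D'$ supported in $2U$, with $|D'|_\beta\le2L$, $|D'|\le C_0\delta_n$, $D'(0)=D(0)$, and

$$\sup_\lambda\int\Gamma_\lambda(D')\le\sup_\lambda\int_U\Gamma_\lambda(D)+\zeta\log n/n.$$

*Proof:* (i) Let $\rho=\|D\|_\infty$. By Lemma 6.1, $|D|\ge\rho/2$ on a cube of side $ch(\rho)$. The constraint at $\lambda=1/2$ then excludes $\rho>t_0$ and gives $T(\rho)\le C\log n$. So $\rho\le C\delta_n$ by (6.1). Conversely, a smooth bump of width $h_n$ and height $c\delta_n$ is admitted for small $c$, by Assumption 4(i).

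(ii) Take $R=k2^k$. Among the $k$ shells $\{R'h_n\le\|z\|_\infty\le2R'h_n\}$ with $R'=k,2k,\dots,2^{k-1}k$, one has $\int H^2(D)\le C_0\log n/(kn)$. Multiply $D$ by $\chi[z/(R'h_n)]$, where $\chi$ is a fixed smooth function with values in $[0,1]$, equal to 1 on $[-1,1]^d$ and supported in $(-2,2)^d$.

On the shell, $\Gamma_\lambda(\chi D)\le H^2(\chi D)\le CH^2(D)$. Each integral therefore rises by at most $C\log n/(kn)$. By Leibniz's rule and Lemma 6.1, $|\chi D|_\beta\le2L[1+Ck^{-(\beta-k_\beta)}]$. Dilating the argument by a factor $1+O(k^{-(\beta-k_\beta)})$ restores the bound $2L$ and multiplies the integrals by a factor of the same form. Choose $k$ large. Q.E.D.

### 6.2 Proofs of Theorems 3.1 and 3.2(i)

*Proof of Theorem 3.1:* Condition on the pilot sample and all covariates, and take $\tilde g=g$. The residuals are then the errors.

For the empirical distribution function of $k$ independent draws from $F$, the sup-distance to $F$ exceeds $(u/k)^{1/2}$ with probability at most $2e^{-2u}$ (Massart 1990). By a union bound, with probability at least $1-\alpha/(3\Lambda)$, every block that contains data satisfies

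$$\sup_y|F_B(y)-P(\varepsilon\le y)|\le N_B^{-1/2}(md\log2+\omega)^{1/2}. \tag{6.4}$$

This implies (2.3).

For each score, the $Z_i$ are independent with a common mean $\mu(\psi)$, and $\theta_\psi Z_i\le1/2$. Since $e^{z-z^2}\le1+z$ for $z\ge-1/2$,

$$E\exp\Big\{\theta_\psi\sum_{X_i\in A}[\mu(\psi)-Z_i-\theta_\psi Z_i^2]\Big\}\le1.$$

There are at most $\exp(2^{md})$ sets $A$ of level $m$. By Markov's inequality, $\mu(\psi)\le\bar\mu_m(\psi,g)$ for all $m$ and $\psi$, except with probability $2\Lambda|\Psi|e^{-\omega}\le\alpha/(3\Lambda)$.

Next, $Ee^{\psi_i(g)}\le e^{\mu(\psi)}$. So a given inequality (2.5), with $\mu$ in place of $\bar\mu_m$, fails with probability at most $2^{-md}e^{-b^d\omega}$. For each $(m,b)$ there are at most $2^{md}|\Psi|^{b^d}$ such inequalities. Their total failure probability is at most $2\Lambda^2|\Psi|e^{-\omega}=\alpha/(3\Lambda)$. Therefore

$$P(g\text{ passes})\ge1-\alpha/\Lambda. \tag{6.5}$$

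Finally, the number of nonpositive errors is binomial with parameters $(N,\tau)$. Hence $\varepsilon_{(k_1)}\le0\le\varepsilon_{(k_2)}$ with probability at least $1-\alpha'$. On this event the band covers $g$ whenever $g$ passes. Q.E.D.

*Proof of Theorem 3.2(i):* Let $\delta$ be a large multiple of $r_n$. Choose $m$ with $c_0h(\delta)/2<2^{-m}\le c_0h(\delta)$, where $c_0$ is small. Suppose that an accepted curve has $\operatorname{osc}e\ge4\delta$, and let $u$ be the midrange of $e$. By Lemma 6.1, $e\ge u+\delta$ on a block containing its maximum, and $e\le u-\delta$ on a block containing its minimum. Evaluate (2.3) for these blocks at $y=-u$, and apply (6.4) to the errors. This gives

$$c\delta\le P(-\delta<\varepsilon\le\delta)\le C\big[\log n/(nh(\delta)^d)\big]^{1/2},$$

which is false if the multiple is large enough. Thus, for some $C_1$, w.p.a.1 every accepted curve satisfies

$$\operatorname{osc}e\le C_1r_n. \tag{6.6}$$

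Monotonicity of order statistics gives

$$|\tilde g(x)+R_{(k)}(\tilde g)-g(x)-\varepsilon_{(k)}|\le\operatorname{osc}e. \tag{6.7}$$

Also, $k_2-k_1\sim2z_{1-\alpha/2}[n\tau(1-\tau)]^{1/2}$. The corresponding spacing of uniform order statistics is $[1+o_p(1)](k_2-k_1)/N$. By Assumption 3,

$$\varepsilon_{(k_2)}-\varepsilon_{(k_1)}=[1+o_p(1)]s_n. \tag{6.8}$$

The result follows from (6.6)–(6.8). Q.E.D.

### 6.3 Properties of the Learned Scores

Assumptions 1–4 hold in Sections 6.3 and 6.4. Fix a rational $\lambda\in(0,1)$. For bounded $\ell$, define

$$Q_t(\ell)=(1-\lambda)Ee^{\lambda\ell(\varepsilon)}+\lambda Ee^{(\lambda-1)\ell(\varepsilon+t)}-1,\qquad\mathcal E_t(\ell)=Q_t(\ell)+\Gamma_\lambda(t).$$

**Lemma 6.3:** (i) $\mathcal E_t$ is convex and nonnegative. If $|\ell|\le M$, then

$$\|\ell\|_0^2+\|\ell\|_t^2\le C_{M,\lambda}[\mathcal E_t(\ell)+H^2(t)].$$

(ii) For each $\zeta>0$ there are an integer $M$ and a constant $C$ with the following property. For any measurable $\chi:\mathbb R\to[0,1]$, the function $\ell=\log[\chi/(1-\chi)]$, truncated to $[-M,M]$, satisfies

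$$\mathcal E_t(\ell)\le\zeta H^2(t)+C\int(\pi_t-\chi)^2(f+f_t).$$

*Proof:* We have $\mathcal E_t(\ell)=\int q(\pi_t,\ell)(f+f_t)$, where

$$q(\pi,\ell)=(1-\lambda)(1-\pi)e^{\lambda\ell}+\lambda\pi e^{(\lambda-1)\ell}-(1-\pi)^{1-\lambda}\pi^\lambda.$$

This is convex in $\ell$. By the arithmetic–geometric mean inequality it is nonnegative, and it vanishes at $\ell=\operatorname{logit}\pi$. Note also that $\int(2\pi_t-1)^2(f+f_t)\le2H^2(t)$.

(i) Because $e^z\ge1+z+cz^2$ on $[-M,M]$,

$$Q_t(\ell)\ge\lambda(1-\lambda)\int\ell\,(f-f_t)+c\int\ell^2(f+f_t)\ge\frac c2\int\ell^2(f+f_t)-CH^2(t).$$

The claim follows because $Q_t\le\mathcal E_t$.

(ii) The truncated logit is Lipschitz. If $|\operatorname{logit}\pi|\le M$, Taylor's formula at the minimum gives $q(\pi,\ell)\le C(\pi-\chi)^2$. If $\operatorname{logit}\pi>M$, then $q(\pi,M)\le e^{-(1-\lambda)M}$, and hence

$$q(\pi,\ell)\le e^{-(1-\lambda)M}+C|\pi-\chi|\le2e^{-(1-\lambda)M}+C(\pi-\chi)^2.$$

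The case $\operatorname{logit}\pi<-M$ is symmetric. In the last two cases, $(2\pi-1)^2\ge1/2$ when $M\ge2$. Take $M$ large and integrate. Q.E.D.

Enlarge $C_1$ so that $\delta_n\le C_1r_n$. Let $\mathcal R_n$ be the set of powers of 2 in $[\delta_n,2C_1r_n]$. By (6.1), uniformly over $\rho\in\mathcal R_n$,

$$n^c\le h(\rho)^{-d}\le CnH^2(\rho)/\log n,\qquad H(\rho)\to0. \tag{6.9}$$

Below, $\eta\le1/4$ is a fixed power of 2. Constants written $C$ do not depend on $\eta$. The symbols $O(\cdot)$ and $o(\cdot)$ refer to $n\to\infty$ with $\eta$ fixed, and are uniform over $\rho\in\mathcal R_n$.

**Lemma 6.4:** For each $\zeta\in(0,1)$ there is $C$ such that the following holds w.p.a.1 for each $\eta$. For every $\rho\in\mathcal R_n$ and $t\in\eta\rho\mathbb Z$ with $|t|\le4\rho$, there are an anchor $x_t$ and a function $\ell_t$, independent of the main sample, such that:

(a) $\mathcal E_t(\ell_t)\le\zeta H^2(\rho)$.

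(b) There is $G\le C$ with $EG(\varepsilon)^2\le CH^2(\rho)$ and $|\ell_t(y+s)|+\rho|\ell_t'(y+s)|\le G(y)$ for all $y$ and all $|s|\le5\rho$.

(c) For each $s\in\eta\rho\mathbb Z$ with $|s|\le7\rho$ and each $\gamma\in\{\lambda,\lambda-1\}$, some $\psi\in\Psi$ satisfies, for all $\tilde g$,

$$\psi_i(\tilde g)=\gamma\,\ell_t[\varepsilon_i-e(X_i)+e(x_t)+s].$$

*Proof:* For $t=0$, take $\ell_t=0$. Otherwise fix $\zeta'\in(0,1)$, take $M$ from Lemma 6.3(ii) with $\zeta'$ in place of $\zeta$, and consider (2.2). For a pair $(g',\ell)$, put

$$\ell^x(y)=\ell[y+g(x)-g'(x)],\qquad\bar{\mathcal E}(g',\ell)=\int\mathcal E_t(\ell^x)f_X(x)\,dx.$$

Let $\varphi$ be the summand of (2.2) minus 1. Then $E\varphi=\bar{\mathcal E}-\Gamma_\lambda(t)$. By Lemma 6.3(i), $E\varphi^2\le C[\bar{\mathcal E}+H^2(\rho)]$.

*Step 1: A good pair exists.* For large $n$, $K_t\ge|t|^{-\kappa}$. Assumption 4(ii) and Lemma 6.3(ii) give an admissible $\ell$ with $\mathcal E_t(\ell)\le\zeta'H^2(t)+o[H^2(\rho)]$. Rounding its values and breakpoints costs $O(1/n)$, which is negligible by (6.9). Choose $g'$ in the net within $\theta|t|$ of $g$. By (6.3) and Assumption 4(i), $\bar{\mathcal E}(g',\ell)$ obeys the same bound.

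*Step 2: The minimizer is good.* A Hölder-norm ball of radius $B$ on a unit cube has sup-norm $u$-entropy at most $C(B/u)^{d/\beta}$ (van der Vaart and Wellner 1996, Theorem 2.7.1). Treating the Taylor polynomial separately, the net has log-cardinality at most

$$C(\theta^2|t|)^{-d/\beta}+O(\log n)=O[\theta^{-4}h(\rho)^{-d}].$$

For fixed $g'$, the function $\varphi$ is a bounded step function of the continuously distributed variable $Y-g'(X)$, with at most $2K_t$ steps. Cut the line into $n^2$ intervals of equal probability, mark those that contain a breakpoint, and round the values to multiples of $1/n$. This covers the class by $\exp(CK_t\log n)$ brackets of $L_1$ size $C/n$.

The logarithm of the total number of brackets, divided by the pilot sample size, is thus $O[\theta^{-5}h(\rho)^{-d}/n]$. By (6.9), this is $o[H^2(\rho)]$. Apply Bernstein's inequality to the bracket endpoints. W.p.a.1, for all $\rho,t,g',\ell$, the pilot mean of $\varphi$ differs from $E\varphi$ by at most

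$$\{[\bar{\mathcal E}+H^2(\rho)]\,o[H^2(\rho)]\}^{1/2}+o[H^2(\rho)]\le\bar{\mathcal E}/3+o[H^2(\rho)].$$

Comparison with the pair from Step 1 gives $\bar{\mathcal E}(\hat g,\hat\ell)\le2\zeta'H^2(t)+o[H^2(\rho)]$.

*Step 3: Some anchor is good.* The function $x\mapsto\mathcal E_t(\hat\ell^x)$ is nonnegative. By Markov's inequality, each anchor satisfies $\mathcal E_t(\hat\ell^x)\le2\bar{\mathcal E}(\hat g,\hat\ell)$ with conditional probability at least $1/2$. All anchors fail with probability at most $2^{-\Lambda}$, and there are $O(\log n)$ pairs $(\rho,t)$. If $\zeta'$ is small enough, w.p.a.1 each pair therefore has an anchor $x_t$ for which $\ell=\hat\ell^{x_t}$ satisfies $\mathcal E_t(\ell)\le\zeta H^2(\rho)/2$.

*Step 4: Smoothing.* By Lemma 6.3(i) and (6.3), $\|\ell\|_u\le CH(\rho)$ for $|u|\le6\rho$. Put $\ell_t=\ell*k_r$ with $r=2^{-j}\rho$. Convexity and (6.3) give

$$\mathcal E_t(\ell_t)\le\mathcal E_t(\ell)+C2^{-ja/2}H^2(\rho).$$

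So (a) holds for a fixed large $j$ that does not depend on $\eta$. Property (b) holds with

$$G(y)=(r^{-1}+\rho r^{-2})\int_{|u|\le6\rho}|\ell(y+u)|\,du.$$

For large $n$, the numbers $t,r,s$ belong to $\mathcal D$, and (c) follows from the definition of the scores. Q.E.D.

### 6.4 Proof of Theorem 3.2(ii)

**Lemma 6.5:** Condition on the covariates. Let $A$ be a union of $k$ blocks of a common side at most $h(\rho)$, and put $\mathcal N=N_AH^2(\rho)$. For each block $B\subset A$, let $\varphi_B$ be a fixed function with

$$|\varphi_B(y+s)|+\rho|\varphi_B'(y+s)|\le G_B(y)\quad\text{for }|s|\le\rho,$$

where $G_B\le C_0$ and $EG_B(\varepsilon)^2\le C_0H^2(\rho)$. Let $\mathcal V$ be the set of functions $v$ with $|v|\le3\eta\rho$ and with $|v|_\beta\le2L$ on each block. Then, with probability at least $1-e^{-u}$,

$$\sup_{v\in\mathcal V}\Big|\sum_B\sum_{X_i\in B}\{\varphi_B[\varepsilon_i+v(X_i)]-\varphi_B(\varepsilon_i)\}\Big|\le C\big[\eta^{a/2}\mathcal N+(k\mathcal N)^{1/2}+\eta u\big].$$

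*Proof:* By (6.3), the mean of the sum is at most $C\eta^{a/2}\mathcal N$ in absolute value. Let $S$ be the supremum of the absolute centered sum.

After symmetrization and conditioning on the errors, the process is sub-Gaussian for the metric $[\sum G_B(\varepsilon_i)^2]^{1/2}\|v-v'\|_\infty/\rho$. On each block, rescaled to a unit cube, $v/\rho$ has bounded Hölder norm. The $\xi$-entropy of $\mathcal V/\rho$ is therefore at most $Ck\xi^{-d/\beta}$. Dudley's bound controls the expected supremum by the integral of the square root of the entropy (van der Vaart and Wellner 1996, Corollary 2.2.8). This integral converges because $\beta>d/2$. Thus $ES\le C(k\mathcal N)^{1/2}$.

For independent centered summands bounded by $b$ and with total variance at most $\sigma^2$, Talagrand's inequality gives $S\le C(ES+\sigma\sqrt u+bu)$ with probability at least $1-e^{-u}$ (Klein and Rio 2005). Here $b\le C\eta$ and $\sigma^2\le C\eta^2\mathcal N$. Q.E.D.

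Given $\rho$ and $\eta$, call $c$ a *typical value* of $e$ if $\{x:|e(x)-c|\le\eta\rho\}$ has volume at least $\eta^2$. If $\operatorname{osc}e\le\rho$, the range of $e$ is covered by at most $1/\eta$ intervals of length $2\eta\rho$. Those whose centers are not typical have preimages of total volume at most $\eta$. Hence there are typical values $c^-\le c^+$ such that

$$\operatorname{vol}\{x:\ e(x)\notin[c^--\eta\rho,\ c^++\eta\rho]\}\le\eta. \tag{6.10}$$

The next lemma is the central step.

**Lemma 6.6:** Fix $\zeta>0$, $b_0\ge1$, and a rational $\lambda\in(0,1)$. For every sufficiently small $\eta$, the following holds w.p.a.1. Take any $\rho\in\mathcal R_n$, any accepted curves $\tilde g_0,\tilde g_1$ with $\operatorname{osc}e_j\le\rho$, and any typical values $c_j$ of $e_j$. Put $D=(e_1-c_1)-(e_0-c_0)$. Then every cube $U\subset[0,1]^d$ of side at most $b_0h(\rho)$ satisfies

$$n\int_U\Gamma_\lambda[D(x)]f_X(x)\,dx\le\log h(\rho)^{-d}+\zeta T(\rho). \tag{6.11}$$

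*Proof:* Apply Lemma 6.4 with a small $\zeta'$, and condition on the pilot sample and the covariates. Constants $C$ may depend on $\zeta'$. Constants $C'$ depend on neither $\zeta'$ nor $\eta$.

Choose the smallest $m$ for which $2^{-m}\le h(\rho)$ and Lemma 6.1 bounds the oscillation on each block by $\eta\rho$. Then $2^{md}=O[h(\rho)^{-d}]$. Enclose $U$ in a window $W$ of this level with side at most $(b_0+2)h(\rho)$. It has $b^d=O(1)$ blocks, and $N_WH^2(\rho)\le C'T(\rho)$.

*Step 1: Choose complementary scores.* For each $B\subset W$, take $u_{jB}\in\eta\rho\mathbb Z$ within $2\eta\rho$ of $e_j-c_j$ throughout $B$. Then $|u_{jB}|\le2\rho$. Put $t_B=u_{1B}-u_{0B}$. By Lemma 6.4(c), there are scores $\psi_{0B},\psi_{1B}\in\Psi$ whose values under $\tilde g_0$ and $\tilde g_1$, respectively, are

$$\lambda\,\ell_{t_B}[\varepsilon_i-e_0(X_i)+c_0+\xi_{0B}]\qquad\text{and}\qquad(\lambda-1)\,\ell_{t_B}[\varepsilon_i-e_1(X_i)+c_1+t_B+\xi_{1B}],$$

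where the rounding errors satisfy $|\xi_{jB}|\le\eta\rho$. Write (2.5) for each curve with its own scores. Multiply the two inequalities by $1-\lambda$ and $\lambda$, respectively, and add them.

*Step 2: The left-hand sides nearly cancel.* For $X_i\in B$, both arguments above have the form $\varepsilon_i-u_{0B}+v_j(X_i)$ with $v_j\in\mathcal V$. The combined left-hand side is therefore

$$\lambda(1-\lambda)\sum_B\sum_{X_i\in B}\big\{\ell_{t_B}[\varepsilon_i-u_{0B}+v_0(X_i)]-\ell_{t_B}[\varepsilon_i-u_{0B}+v_1(X_i)]\big\}.$$

There are $O(n\log n)$ choices of $\rho$, $W$, and the array $(u_{jB})$. Apply Lemma 6.5 to each with $u=3\log n\le CT(\rho)$. W.p.a.1, the combined left-hand side is always at least $-[C\eta^{a/2}+o(1)]T(\rho)$.

*Step 3: The calibration is accurate.* Let $A_j$ be the union of the blocks that meet $\{|e_j-c_j|\le\eta\rho\}$. Then $N_{A_j}\ge c\eta^2n$, and $|e_j-c_j|\le2\eta\rho$ on $A_j$. On $A_j$, the variables $Z_i$ for $\psi_{jB}$ have the form $\varphi_j[\varepsilon_i+v(X_i)]$ with $v\in\mathcal V$, where

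$$\varphi_0(y)=e^{\lambda\ell_{t_B}(y)}-1,\qquad\varphi_1(y)=e^{(\lambda-1)\ell_{t_B}(y+t_B)}-1.$$

Moreover, $Z_i^2\le CG(\varepsilon_i)^2$. Take $u=2^{md}+3\log n$, which permits a union bound over all $\rho$, $t_B$, and $A_j$. By (6.9), both $u$ and the number of blocks are $O[N_{A_j}H^2(\rho)/\log n]$.

Apply Lemma 6.5, together with Bernstein's inequality for $\sum\varphi_j(\varepsilon_i)$ and $\sum G(\varepsilon_i)^2$. The mean of $Z_i$ over $A_j$ is at most $E\varphi_j(\varepsilon)+[C\eta^{a/2}+o(1)]H^2(\rho)$. The other two terms in (2.4) are $O[\theta H^2(\rho)]$ and $O[H^2(\rho)/(\theta\log n)]$, and both are $o[H^2(\rho)]$. Consequently,

$$\begin{aligned}(1-\lambda)\bar\mu_m(\psi_{0B},\tilde g_0)+\lambda\bar\mu_m(\psi_{1B},\tilde g_1)&\le Q_{t_B}(\ell_{t_B})+[C\eta^{a/2}+o(1)]H^2(\rho)\\&\le-\Gamma_\lambda(t_B)+[\zeta'+C\eta^{a/2}+o(1)]H^2(\rho).\end{aligned}$$

*Step 4: Combine the bounds.* The penalty in (2.5) equals $\log h(\rho)^{-d}+O(\log\log n)$. Steps 2 and 3 give

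$$\sum_{B\subset W}N_B\Gamma_\lambda(t_B)\le\log h(\rho)^{-d}+[C'\zeta'+C\eta^{a/2}+o(1)]T(\rho).$$

For $x\in B$, we have $|D(x)-t_B|\le4\eta\rho$. Take $\ell$ from Lemma 6.3(ii) with $t=D(x)$, $\chi=\pi_t$, and accuracy $\zeta'$. Lemma 6.3(i) and (6.3) give

$$-\Gamma_\lambda(t_B)\le Q_{t_B}(\ell)\le Q_{D(x)}(\ell)+C\eta^{a/2}H^2(\rho)\le-\Gamma_\lambda[D(x)]+(C'\zeta'+C\eta^{a/2})H^2(\rho).$$

The sum can therefore be replaced by the integral over $W$, which is at least the integral over $U$. Choose $\zeta'$ small and then $\eta$ small. Q.E.D.

*Proof of Theorem 3.2(ii):* The proof has three steps.

*Step 1: The rate.* By (6.5), $g$ is accepted w.p.a.1. Use Lemma 6.6 with $\tilde g_0=g$, $c_0=0$, $\lambda=1/2$, and $b_0=1$. Let an accepted curve have $\operatorname{osc}e_1\in(\rho/2,\rho]$ with $\rho\in\mathcal R_n$. For any typical $c_1$, Lemma 6.1 gives $\rho/8\le|e_1-c_1|\le2\rho$ on a cube of side $ch(\rho)$.

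The left-hand side of (6.11) is then at least $c_2T(\rho)$, where $c_2>0$ does not depend on $\eta$. Taking the accuracy in Lemma 6.6 to be $c_2/2$ yields $T(\rho)\le C\log n$. By (6.1) and (6.6), w.p.a.1 every accepted curve satisfies

$$\operatorname{osc}e\le\rho, \tag{6.12}$$

where from now on $\rho\in\mathcal R_n$ is a single nonrandom number with $\rho\asymp\delta_n$. In particular, $T(\rho)\asymp\log n$.

Fix a small $c_3>0$. For those $n$ with $\delta_n\le c_3n^{-1/2}$, the theorem follows from (6.7), (6.8), and (6.12). Assume henceforth that $\delta_n>c_3n^{-1/2}$.

*Step 2: The constant.* Fix a small $\zeta'>0$. For $x\in\mathcal S$, let $U=x+[-Rh_n,Rh_n]^d$. Apply Lemma 6.6 at the finitely many points of a fine grid of $\lambda$ values. By (6.2) and continuity of $f_X$, for any fixed $R$ and all small $\eta$, w.p.a.1

$$\nu_n(x)\sup_\lambda\int_U\Gamma_\lambda(D)\le1+\zeta'.$$

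This holds for all $x\in\mathcal S$, all pairs of accepted curves, and all typical values. Also, $|D|_\beta=|\tilde g_1-\tilde g_0|_\beta\le2L$ and $|D|\le4\rho$. The hypotheses of Lemma 6.2(ii) thus hold with a $C_0$ that does not depend on $R$. Take $R$ from that lemma with a small enough accuracy. The resulting $D'$ is admitted in (2.1) with $\nu=(1-\zeta)\nu_n(x)$. Hence

$$[e_1(x)-c_1]-[e_0(x)-c_0]\le w[(1-\zeta)\nu_n(x)]. \tag{6.13}$$

*Step 3: The vertical position.* Assumption 4(iii) implies $h_n^{-d}=o(n\rho)$. Indeed, if $\beta>d$, then $h_n^{-d}=o(1/\delta_n)$ and $1/\delta_n\le n\delta_n/c_3^2$. Otherwise, $h_n^{-d}=nH^2(\delta_n)/\log n=O(n\delta_n/\log n)$.

Use the level $m$ from the proof of Lemma 6.6, so that $2^{md}+\log n=o(n\rho)$. Apply Bernstein's inequality to all unions $A$ of blocks and to intervals with endpoints on a grid of mesh $\rho/\Lambda$. By monotonicity, w.p.a.1,

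$$\#\{i:X_i\in A,\ \varepsilon_i\in J\}=nP(X\in A)f(0)|J|+o(n\rho), \tag{6.14}$$

uniformly over $A$ and over intervals $J$ of length at most $3\rho$ that meet $[-n^{-1/4},n^{-1/4}]$.

Take an accepted curve, and let $c^\pm$ be as in (6.10). Let $A$ be the union of the blocks on which $e<c^--2\eta\rho$ somewhere. Then $\operatorname{vol}A\le\eta$. Put $y=\varepsilon_{(k_2)}$, which is $O_p(n^{-1/2})$. The inequality

$$\varepsilon_i-e(X_i)\le y-c^-+(\zeta'+2\eta)\rho$$

holds if $\varepsilon_i\le y+\zeta'\rho$ and $X_i\notin A$. It also holds if $\varepsilon_i\le y-2\rho$. By (6.14), the number of such $i$ is at least

$$k_2+\#\{y<\varepsilon_i\le y+\zeta'\rho\}-\#\{X_i\in A,\ y-2\rho<\varepsilon_i\le y+\zeta'\rho\}\ge k_2+[c\zeta'-C\eta-o(1)]n\rho.$$

This exceeds $k_2$ when $\eta$ is small. Therefore

$$\tilde g(x)+R_{(k_2)}(\tilde g)\le g(x)+\varepsilon_{(k_2)}+e(x)-c^-+(\zeta'+2\eta)\rho.$$

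The symmetric argument gives

$$\tilde g(x)+R_{(k_1)}(\tilde g)\ge g(x)+\varepsilon_{(k_1)}+e(x)-c^+-(\zeta'+2\eta)\rho.$$

Apply the first bound to $\tilde g_1$ and the second to $\tilde g_0$, and use (6.13) with $c_1=c_1^-$ and $c_0=c_0^+$. Together with (6.8), this yields

$$|\mathcal B_n(x)|\le w[(1-\zeta)\nu_n(x)]+[1+o_p(1)]s_n+2(\zeta'+2\eta)\rho.$$

By Lemma 6.2(i), the last term is at most $\zeta$ times the first when $\zeta'$ and $\eta$ are small. Q.E.D.

### 6.5 Proof of Theorem 3.3

*Proof of part (i):* Choose a subcube $\mathcal S'\subset\mathcal S$ on which $\max f_X\le(1+\zeta/2)\min f_X$. Put $\nu^*=(1+\zeta)\min_{\mathcal S'}\nu_n$. Take a function admitted in $w(\nu^*)$ whose value at $0$ is at least $(1-\zeta)w(\nu^*)$. By Lemma 6.2, it can be replaced by a function $D$ with the same value at $0$, supported in a cube of side $O(h_n)$, such that $|D|_\beta\le2L$, $|D|\le C\delta_n$, and

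$$n\max_{\mathcal S'}f_X\cdot\sup_\lambda\int\Gamma_\lambda(D)\le(1-2\zeta_1)\log h_n^{-d}$$

for a fixed $\zeta_1>0$.

Place $J\asymp h_n^{-d}$ translates of $D$ inside $\mathcal S'$. Let their centers $x_j$ lie on a grid whose spacing is a large multiple of $h_n$. For $\varsigma\in\{-1,1\}^J$, put

$$g_\varsigma(x)=\tfrac12\sum_j\varsigma_jD(x-x_j).$$

The derivatives of $D$ of order $k_\beta$ are $O(h_n^{\beta-k_\beta})$. Hence $g_\varsigma\in\Sigma(L)$ if the multiple is large enough.

Let $t_{ij}=D(X_i-x_j)$. The terms $\Gamma_\lambda(t_{ij})$ are uniformly $o(1)$. Bernstein's inequality and (6.2) show that, w.p.a.1,

$$\max_j\sup_\lambda\sum_i\Gamma_\lambda(t_{ij})\le(1-\zeta_1)\log h_n^{-d}. \tag{6.15}$$

Condition on covariates that satisfy (6.15). Let $p_-$ and $p_+$ be the joint densities of the responses in the $j$th support under the two signs. We bound their overlap $o_j=\int\min(p_-,p_+)$ from below.

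The function

$$\phi(\lambda)=\log\int p_-^{1-\lambda}p_+^\lambda=\sum_i\log[1-\Gamma_\lambda(t_{ij})]$$

is smooth, convex, and nonpositive on $(0,1)$. Fix $\xi\in(0,1/4)$, and let $\lambda$ minimize $\phi$ on $[\xi,1-\xi]$. Under the density proportional to $p_-^{1-\lambda}p_+^\lambda$, the variable $\Xi=\log(p_+/p_-)$ has mean $\phi'(\lambda)$ and variance $\phi''(\lambda)$. Jensen's inequality gives

$$\begin{aligned}\log o_j&=\phi(\lambda)+\log E\exp[-\lambda\Xi_+-(1-\lambda)\Xi_-]\\&\ge\phi(\lambda)-\lambda\phi'(\lambda)_+-(1-\lambda)\phi'(\lambda)_--\phi''(\lambda)^{1/2}.\end{aligned}$$

At an interior minimum, $\phi'(\lambda)=0$. If $\lambda=\xi$, convexity gives $0\le\phi'(\xi)\le4|\phi(\xi)|$, and the other endpoint is symmetric. The two middle terms therefore total at most $4\xi|\phi(\lambda)|$.

For positive numbers $p,q$ and $\lambda\in[\xi,1-\xi]$,

$$p^{1-\lambda}q^\lambda\log^2(q/p)\le C_\xi(\sqrt p-\sqrt q)^2.$$

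It follows that $\phi''(\lambda)\le C\sum_iH^2(t_{ij})=O(\log n)$. By (6.15), for small $\xi$,

$$\log o_j\ge-(1-\zeta_1/2)\log h_n^{-d}.$$

Thus $\sum_jo_j\to\infty$.

Give the signs independent uniform priors. The likelihood factors over $j$, so any rule recovers all the signs with probability at most $\prod_j(1-o_j/2)\to0$. A band that covers $g_\varsigma$ and has width below $D(0)$ at every $x_j$ recovers all the signs. Hence, with prior-averaged probability at least $1-\alpha-o(1)$, its width is at least $D(0)$ at some $x_j$. Since $w$ is nonincreasing, $D(0)\ge(1-\zeta)w[(1+\zeta)\nu_n(x_j)]$. Q.E.D.

*Proof of part (ii):* Let $Y-g(X)$ be independent of $X$ with density

$$f(y)\big\{1-u[\mathbf 1(y\le0)-\tau]/[\tau(1-\tau)]^{1/2}\big\}.$$

This family is differentiable in quadratic mean at $u=0$, with information 1. Its conditional quantile function is $g+q(u)\in\Sigma(L)$, where $q(u)=\sigma_\tau u+o(u)$.

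Suppose that the probability in the theorem tends to 1 along a subsequence. By contiguity, it also does so at $u=v/\sqrt n$ for each fixed $v$. For every $v$, the midpoint of $\mathcal B_n'(x)$ is then within $(1-\zeta)s_n/2$ of the target with asymptotic probability at least $1-\alpha$.

The local asymptotic minimax theorem says that the worst local risk under a bowl-shaped loss is at least the risk of the efficient normal limit (van der Vaart 1998, Theorem 8.11). For zero–one loss, the smallest of the probabilities above is therefore at most $P[|N(0,1)|\le(1-\zeta)z_{1-\alpha/2}]<1-\alpha$. This is a contradiction. Q.E.D.

### 6.6 Proofs of Corollary 3.4 and the Results of Section 4

*Proof of Corollary 3.4:* The tests do not depend on $L$, so the bands are nested in $L$. By (6.5), $\hat L\le L_0$ w.p.a.1.

Let $L'<L_0$. By Lemma 6.1 and the Arzelà–Ascoli theorem, $\Sigma(L')$ is closed under uniform convergence. It is also invariant under addition of constants. Hence $\operatorname{osc}(\tilde g-g)$ is bounded away from zero on $\Sigma(L')$. By (6.6) with $L=L_0$, w.p.a.1 no member of $\Sigma(L')$ passes.

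Thus $L_0\le(1+\zeta_0)\hat L\le(1+\zeta_0)L_0$ w.p.a.1. Both claims follow from nesting and the proof of Theorem 3.1. Q.E.D.

*Proof of Proposition 4.1:* (i) Put $S=-f'/f$. The function $\sqrt f$ has a square-integrable derivative, so $(\sqrt{f_t}-\sqrt f)/t\to S\sqrt f/2$ in $L_2$. Thus $H^2(t)\sim It^2/4$, which gives Assumptions 4(i) and 4(iii).

The ratio of $(1-\lambda)p+\lambda q-p^{1-\lambda}q^\lambda$ to $(\sqrt p-\sqrt q)^2$ is at most 1, and it tends to $2\lambda(1-\lambda)$ as $q/p\to1$. Dominated convergence gives the expansion of $\Gamma_\lambda$. Likewise, $(f_t-f)/[t(f+f_t)^{1/2}]\to S(f/2)^{1/2}$ in $L_2$. So, for any fixed step function $\tilde S$,

$$t^{-2}\int(2\pi_t-1-t\tilde S/2)^2(f+f_t)\to\tfrac12\int(S-\tilde S)^2f.$$

Step functions are dense in $L_2(f)$, and a diagonal argument gives Assumption 4(ii).

(ii) Put $\xi=1/\log(1/|t|)$. Round $2\pi_t-1$ toward zero on the grid $\{\pm(1+\xi)^{-k}:k\ge0\}$, and replace it by zero where its absolute value is below $\xi H(t)$. The integrated squared error is at most $4\xi^2H^2(t)$. Since $H(t)\ge c|t|$, there are $O[\log^2(1/|t|)]$ levels. Piecewise monotonicity gives the same order for the number of steps.

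(iii) For log-concave $f$, the function $\pi_t$ is monotone where $f+f_t>0$, so part (ii) applies. Marginals of log-concave functions are log-concave (Prékopa 1973). Hence $t\mapsto-\log\int(ff_t)^{1/2}$ is convex. It vanishes at $0$ and is comparable to $H^2(t)$ near $0$. This gives Assumption 4(i) with $a=1$, and also $H^2(t)=O(|t|)$.

(iv) Choose $\xi>0$ with $1+3\xi<d/\beta$. Let $u$ and $v$ be the averages of $\sqrt f$ and $\sqrt{f_t}$ over a grid of intervals of length $r=|t|^{1+\xi}$. Their squared $L_2$ errors are at most $C\sup_{|s|\le r}H^2(s)=o[H^2(t)]$. Put $\chi_t=v^2/(u^2+v^2)$. Writing the vectors $(\sqrt f,\sqrt{f_t})$ and $(u,v)$ in polar coordinates shows that

$$(\pi_t-\chi_t)^2(f+f_t)\le(\sqrt f-u)^2+(\sqrt{f_t}-v)^2.$$

Setting $\chi_t=1/2$ for $|y|>|t|^{-\xi}$ costs $o(t^2)$ by the moment condition. It leaves $O(|t|^{-1-2\xi})$ steps. Q.E.D.

*Proof of Corollary 4.2 and of (4.2):* Here $\delta_n\asymp(\log n/n)^{\beta/(a\beta+d)}$ and $\log h_n^{-d}\sim d\log n/(a\beta+d)$. Replace $\Gamma_\lambda(t)$ in (2.1) by $c_\lambda^+t_+^a+c_\lambda^-t_-^a$. The substitution $D(z)=2Lh^\beta D_0(z/h)$ shows that the modified problem has value

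$$A(2L)^{d/(a\beta+d)}\nu^{-\beta/(a\beta+d)}.$$

By the argument of Lemma 6.2(i), $0<A<\infty$, and the functions admitted in either problem are uniformly $O(\delta_n)$. For such functions, the two integrals have ratio $1+o(1)$ at each fixed $\lambda$. By (6.2), so do their suprema over $\lambda$. Hence $w[c\nu_n(x)]\sim c^{-\beta/(a\beta+d)}w_n(x)$ for each $c>0$, uniformly in $x$.

If $(2-a)\beta\le d$, then $s_n=o(\delta_n)$, and the first claim follows. Otherwise $\delta_n=o(s_n)$, and the second claim follows from (6.5), (6.7), (6.8), and (6.12).

For (4.2), write $\Gamma_\lambda(t)=\int[(1-\lambda)f+\lambda f_t-f^{1-\lambda}f_t^\lambda]$ and rescale the distance from the endpoint by $t>0$. Within distance $Kt$ of the endpoint, dominated convergence applies. Beyond that distance, the integrand is at most $(\sqrt f-\sqrt{f_t})^2$, and its integral is $O(K^{a-2}t^a+t^2)$. Let $t\to0$ and then $K\to\infty$. Finally, $\Gamma_\lambda(-t)=\Gamma_{1-\lambda}(t)$. Q.E.D.
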